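# Beta, Dirichlet and Gamma Hierarchies Are Inherently Discrete

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical prior passes a parameter from parent to child through a fixed Markov kernel, or *layer*. Whether the layer of the hierarchical beta process comes from a continuous-time process has been an open question. We prove that no time-homogeneous Markov process on the parameter produces it. For every $c>0$, the kernel $x\mapsto\mathrm{Beta}(cx,c(1-x))$ has no Markov square root, and indeed no non-integer rational power. The layers of the hierarchical beta, Dirichlet and gamma processes have no such powers among martingale kernels. We then classify the Pitman–Yor family: a species sampling layer of fractional depth exists exactly when the concentration parameter is zero. In particular, the only two-parameter Poisson–Dirichlet laws that occur at a fixed time in an exchangeable coalescent are those of the Bolthausen–Sznitman coalescent.

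## 1 Introduction

When we model data with a tree, we have to decide what depth means. In Dirichlet diffusion trees (Neal, 2003) and coalescent models (Teh et al., 2007), depth is a real number, and a Markov process moves the latent parameter along each branch. In hierarchical Dirichlet, beta, gamma and Pitman–Yor processes (Teh et al., 2006; Thibaux and Jordan, 2007; Thibaux, 2008; Teh, 2006), depth counts the applications of a kernel. If that kernel were the time-one transition of a Markov process, the second kind of model would be a special case of the first. We could then subdivide edges at will and infer their lengths.

Steinhardt and Ghahramani (2012) pointed out that no such process was known for the hierarchical beta process. This motivated their theory of martingale likelihoods on infinitely deep discrete trees, in which every edge carries the same kernel. They left open whether the process was undiscovered or impossible.

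One positive case is known. Pitman–Yor layers with zero concentration form a semigroup (Bolthausen and Sznitman, 1998; Pitman, 1999), which the sequence memoizer exploits (Wood et al., 2009). For other layers there are two substitutes. One can let the dynamics depend on time, as in Example 2 below. One can also apply whole layers at Poisson times, as in the Poisson–Dirichlet coalescent (Möhle, 2010). Neither gives a semigroup that contains the layer.

The general question is the embedding problem for Markov chains (Kingman, 1962). The closest results we know concern branching processes, for which it reduces to the fractional iteration of one analytic function (Baker, 1958, 1964; Karlin and McGregor, 1968a,b). Beta, Dirichlet and Pitman–Yor layers lack the branching property, so that reduction is unavailable. We do borrow an idea from Karlin and McGregor, which is to compare the two ends of an orbit and look for a periodic mismatch. Our argument for the beta kernel also draws on the towers of exponentials known to arise in deep Dirichlet hierarchies (Steinhardt and Ghahramani, 2011; Alsmeyer et al., 2017).

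Our first result is that the missing process does not exist (Theorem 2.1). No stack of beta layers can be cut into equal pieces unless each piece has integer depth, and this holds with no assumption on the pieces beyond being Markov kernels. Our second result is that zero concentration is the only exception in the Pitman–Yor family (Theorem 2.2). For positive discount, the obstruction is a Fourier coefficient that is nonzero because the Riemann zeta function has no zeros on the line $\operatorname{Re}z=1$.

Section 2 states the theorems and gives examples that mark their scope. Section 3 treats beta and Dirichlet layers, and Section 4 treats Pitman–Yor layers. The appendices contain the remaining proofs, including the gamma case.

## 2 Layers and Their Roots

We write $(a)_n=a(a+1)\cdots(a+n-1)$, and $\|f\|$ for the supremum norm on $[0,1]$. Constants $C$ may change from line to line and may depend on fixed parameters.

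### 2.1 Formal Description

A **layer** is a Markov kernel $K$ that gives the law of a child's parameter given its parent's. It is a **martingale kernel** if the child's mean is the parent's parameter. It is **embeddable** if there are Markov kernels $(R_t)_{t>0}$ on the same space with $R_tR_u=R_{t+u}$ and $R_1=K$. An embeddable layer has the square root $R_{1/2}$. Equalities between kernels are required at every starting state.

The **beta kernel** on $[0,1]$ is $K(x,\cdot)=\mathrm{Beta}(cx,c(1-x))$, with $0$ and $1$ absorbing. The **gamma kernel** on $[0,\infty)$ is $K(x,\cdot)=\mathrm{Gamma}(x,1)$, with $0$ absorbing. The layers of the hierarchical beta process (HBP) and gamma process (HGP) apply these kernels independently to the weights of the parent's atoms. The layer of the hierarchical Dirichlet process (HDP) sends $\mu$ to $\mathrm{DP}(c\mu)$. Base spaces are Polish and have at least two points.

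A **species sampling layer** sends a probability measure $\mu$ to
$$\nu=w_0\mu+\sum_{i\ge1}w_i\delta_{X_i}.$$
Here the $X_i$ are i.i.d. from $\mu$, and $(w_i)$ is an independent random probability vector whose law does not depend on $\mu$. The weights induce an exchangeable partition, in which $w_0$ produces singletons. The **count matrix** $P(n,k)$ is the probability that $n$ samples form $k$ clusters. If $\mu(B)=x$, then
$$\mathbb E[\nu(B)^n]=\sum_kP(n,k)x^k. \tag{1}$$
So a layer determines its count matrix, and the $m$th power of the layer has count matrix $P^m$. Every exchangeable coalescent, or $\Xi$-coalescent, gives a semigroup of such layers (Schweinsberg, 2000; Bertoin and Le Gall, 2003).

The layer $\mathrm{PY}(\alpha,\theta)$, for $0\le\alpha<1$ and $\theta>-\alpha$, uses Poisson–Dirichlet weights $\mathrm{PD}(\alpha,\theta)$. The HDP layer is $\mathrm{PY}(0,c)$. The count matrix is
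$$P_\theta(n,k)=\frac{\prod_{i=1}^{k-1}(\theta+i\alpha)}{(\theta+1)_{n-1}}\,S_\alpha(n,k), \tag{2}$$
where $S_\alpha$ does not depend on $\theta$ and $S_\alpha(n,n)=1$ (Pitman, 2006, Chapter 3). We usually drop the subscript on $P_\theta$. This matrix is lower triangular, and its diagonal entries
$$\rho_k=\prod_{i=1}^{k-1}\frac{\theta+i\alpha}{\theta+i}$$
are positive and strictly decreasing. Hence there is a unique vector $r_k$ with $Pr_k=\rho_kr_k$, $r_k(k)=1$ and $r_k(n)=0$ for $n<k$. For real $s$, define the lower triangular matrix $P^s$ by $P^sr_k=\rho_k^sr_k$. Its rows sum to one, because $r_1\equiv1$.

### 2.2 Main Theorems

**Theorem 2.1.** *Let $c>0$, and let $l,m$ be positive integers such that $l/m$ is not an integer.*

*(a) If $K$ is the beta kernel, then no Markov kernel $R$ on $[0,1]$ satisfies $R^m=K^l$. In particular, $K$ is not embeddable.*

*(b) If $K$ is the layer of the HBP, the HDP or the HGP, then no martingale kernel $R$ satisfies $R^m=K^l$.*

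**Theorem 2.2.** *Let $P$ be the count matrix of $\mathrm{PY}(\alpha,\theta)$, and let $s>0$. Then $P^s$ has nonnegative entries if and only if $s$ is an integer or $\theta=0$.*

**Corollary 2.3.** *Let $K=\mathrm{PY}(\alpha,\theta)$, and let $l,m$ be as in Theorem 2.1. The following are equivalent:*

1. *$\theta=0$.*
2. *Some species sampling layer $R$ satisfies $R^m=K^l$.*
3. *Some $\Xi$-coalescent, started from singletons, has law $\mathrm{PD}(\alpha,\theta)$ at a fixed positive time.*

*Proof.* Example 1 below shows that 1 implies 3, and the semigroup property shows that 3 implies 2. Assume 2. The count matrix of $R$ is triangular, has nonnegative diagonal, and commutes with $P^l$, whose eigenvalues are distinct. It therefore equals $P^{l/m}$, and Theorem 2.2 gives $\theta=0$. □

The following examples show the role of each hypothesis. The first two use Pitman's (1999) identity: applying $\mathrm{PY}(\alpha',\theta/\alpha)$ and then $\mathrm{PY}(\alpha,\theta)$ gives $\mathrm{PY}(\alpha\alpha',\theta)$.

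**Example 1:** For $0<\alpha<1$, the layers $\mathrm{PY}(\alpha^t,0)$ form a semigroup, that of the Bolthausen–Sznitman coalescent. This gives the "if" direction of Theorem 2.2.

**Example 2:** Let the state at time $t\in(0,1]$ have law $\mathrm{DP}((c/t)\mu)$, and move from time $t$ to time $u>t$ by $\mathrm{PY}(t/u,c/u)$. This interpolates one HDP layer, but the transitions depend on how far along the edge we are. Time-homogeneity is therefore essential in our theorems. So is the choice of state space, since we could store this clock in the state.

**Example 3:** Consider an HBP with two features. The kernel that sends $(x_1,x_2)$ to $(x_2,Y)$, with $Y\sim\mathrm{Beta}(cx_1,c(1-x_1))$, is a square root of its layer. The martingale condition in Theorem 2.1(b) excludes such relabelings.

### 2.3 Counting Clusters

Let $(N_t)$ be the Markov chain with matrix $P$ and $N_0=n$. We can realize it by clustering $n$ samples, then clustering the clusters, and so on. Adding a sample cannot reduce the count, so $P$ maps increasing functions to increasing functions.

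**Lemma 2.4.** *For all $n$ and $k$, we have $\mathbf 1\{n\ge k\}\le r_k(n)\le\binom nk$.*

*Proof.* Any $k$ given samples are still in distinct clusters after $t$ rounds with probability $\rho_k^t$. Hence
$$\rho_k^t\,\mathbf 1\{n\ge k\}\le\mathbb P[N_t\ge k]\le\binom nk\rho_k^t.$$
The vector $\mathbf 1\{\cdot\ge k\}$ equals $r_k$ plus a combination of the $r_i$ with $i>k$, and this combination is finite at each $n$. So $\rho_k^{-t}\,\mathbb P[N_t\ge k]\to r_k(n)$. □

## 3 Roots of Beta and Dirichlet Layers

In this section $K$ is the beta kernel and $P$ is the count matrix of $\mathrm{PY}(0,c)$. Thus
$$\rho_k=c^k/(c)_k=k^{-k}e^{O(k)}.$$
The law $P(n,\cdot)$ is that of a sum of independent Bernoulli variables, with total mean
$$M(n)=\sum_{i=0}^{n-1}\frac c{c+i}=c\log n+O(1).$$

By (1), $Kx^n=\sum_kP(n,k)x^k$. So for each $k\ge1$ there is a unique monic polynomial $p_k$ of degree $k$ with $p_k(0)=0$ and $Kp_k=\rho_kp_k$. We have $p_1=x$. For $k\ge2$ we have $p_k(1)=0$, since $1$ is absorbing.

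For a polynomial $f$ with $f(0)=0$, write $f=\sum_k[f]_k\,p_k$. Then $[Kf]_k=\rho_k[f]_k$. It follows that $n\mapsto[x^n]_k$ is an eigenvector of $P$, and so $[x^n]_k=r_k(n)$.

The next proposition says that every candidate for a fractional power of $K$ is unbounded.

**Proposition 3.1.** *Let $s>0$ be a non-integer, and let $|\gamma_k|=\rho_k^s$ for $k\ge2$. Then the polynomials $F_n=\sum_{k=2}^n\gamma_kr_k(n)p_k$ satisfy $\sup_n\|F_n\|=\infty$.*

We will choose $n$ so that $F_n$ is close to a polynomial of modest degree but has one very large coefficient. This takes three lemmas, the first of which is proved in Appendix A.

**Lemma 3.2.** *For every $k$, we have $\|p_k\|\le1$.*

**Lemma 3.3.** *Fix $b\ge1$. For large $k$, every polynomial $f$ of degree at most $k^b$ with $f(0)=0$ satisfies $|[f]_k|\le(C\log k)^k\|f\|$.*

*Proof.* Let $D=\lfloor k^b\rfloor$ and $N=D^4$. The Bernstein operator $B_N$ preserves the polynomials of degree at most $D$. For such a polynomial $g$, Markov's inequality for derivatives gives $\|g''\|\le4D^4\|g\|$, so
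$$\|B_Ng-g\|\le\frac{\|g''\|}{8N}\le\frac{\|g\|}2.$$
Hence $f=B_Ng$ for some $g$ with $\|g\|\le2\|f\|$. Taking beta moments,
$$Kf(x)=\sum_{a=0}^Ng(a/N)\binom Na\frac{(cx)_a\,(c-cx)_{N-a}}{(c)_N}.$$
Put $r=k/\log k$. For complex $x$ with $|x|=r$, Vandermonde's identity gives
$$|Kf(x)|\le2\|f\|\frac{(3cr)_N}{(c)_N}\le2\|f\|e^{3rM(N)}\le e^{Ck}\|f\|.$$
By Cauchy's estimate, the coefficient of $x^n$ in $Kf$ has modulus at most $e^{Ck}\|f\|r^{-n}$. Lemma 2.4 now yields
$$\rho_k|[f]_k|\le e^{Ck}\|f\|\sum_n\binom nkr^{-n}=e^{Ck}\|f\|\frac r{(r-1)^{k+1}}.$$
Dividing by $\rho_k=k^{-k}e^{O(k)}$ finishes the proof. □

**Lemma 3.4.** *Fix an integer $j\ge1$. For every large $k$ there is an $n$ such that*
$$r_k(n)\ge\tfrac12\rho_k^{-j},\qquad r_i(n)\le\rho_i^{-(j-1)}\big(C(k+\log i)\big)^i\quad\text{for all }i\ge k.$$

*Proof.* Set $a_j=k$ and $a_{t-1}=\lceil e^{3a_t/c}\rceil$, and start the chain at $n=a_0$. For large $k$ we have $a_t\ge k$ and $M(a_{t-1})\ge2a_t$. The variance of a sum of independent Bernoulli variables is at most its mean. So Chebyshev's inequality gives
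$$\mathbb P[N_t<a_t\mid N_{t-1}\ge a_{t-1}]\le2/k.$$
Thus $\mathbb P[N_j\ge k]\ge1/2$. The lower bound follows from $r_k(n)=\rho_k^{-j}\,\mathbb E[r_k(N_j)]$ and Lemma 2.4.

For the upper bound, let $\|\cdot\|_i$ denote the $L^i$ norm. A sum $S$ of independent Bernoulli variables satisfies $\mathbb E\binom Si\le(\mathbb ES)^i/i!$, and also $S^i\le i^i(1+\binom Si)$. Hence
$$\|N_{t+1}\|_i\le i+e\|M(N_t)\|_i.$$
Using $0\le\log N_t\le\log y+N_t/y$ with $y=\|N_t\|_i$, we also get
$$\|M(N_t)\|_i\le C(1+\log\|N_t\|_i).$$
Since $\log a_t\le Ca_{t+1}$, induction gives $\|M(N_t)\|_i\le C(a_{t+1}+\log i)$ for $0\le t<j$. Therefore
$$r_i(n)\le\rho_i^{-j}\,\mathbb E\binom{N_j}i\le\rho_i^{-j}\,\frac{(C(k+\log i))^i}{i!}.$$
Finally, $1/i!\le C^i\rho_i$. □

*Proof of Proposition 3.1.* Suppose that $\|F_n\|\le B$ for all $n$. Write $s=j-1+\delta$, with $j\ge1$ an integer and $0<\delta<1$. Take $k$ large, and take $n$ from Lemma 3.4. For $i>k^{2/\delta}$,
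$$|\gamma_i|\,r_i(n)\le\rho_i^\delta\big(C(k+\log i)\big)^i\le(Ci^{-\delta/2})^i\le2^{-i}.$$
Delete these terms from $F_n$, and call the result $f$. Then $f$ has degree at most $k^{2/\delta}$, and $\|f\|\le B+1$ by Lemma 3.2. Lemmas 3.3 and 3.4 give
$$\tfrac12\rho_k^{-(1-\delta)}\le|\gamma_k|\,r_k(n)=|[f]_k|\le(B+1)(C\log k)^k.$$
The left side is $k^{(1-\delta)k}e^{O(k)}$, so this fails for large $k$. □

A Markov root is not assumed to preserve polynomials, or even continuous functions. The next lemma, also proved in Appendix A, shows that it must act diagonally on the $p_k$ anyway.

**Lemma 3.5.** *If a Markov kernel $R$ on $[0,1]$ commutes with $K^l$ for some $l\ge1$, then $Rp_k$ is a multiple of $p_k$ for every $k\ge2$.*

*Proof of Theorem 2.1.* For (a), suppose $R^m=K^l$. Then $R$ commutes with $K^l$, so $Rp_k=\gamma_kp_k$ with $\gamma_k^m=\rho_k^l$ for $k\ge2$. But then $F_n=R(x^n-x)$ has norm at most one for every $n$. This contradicts Proposition 3.1 with $s=l/m$.

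For (b), note that a martingale kernel almost surely puts no mass on a set to which the parent gives none. For the HBP it therefore preserves $\{x\delta_a:0\le x\le1\}$. For the HDP it preserves $\{x\delta_a+(1-x)\delta_b:0\le x\le1\}$, where $a\ne b$. On each of these sets the layer is the beta kernel, so (a) applies. For the HGP, the same restriction gives a martingale kernel on $[0,\infty)$, which Proposition C.1 rules out. □

*Proof of Theorem 2.2 when $\alpha=0$.* Suppose $P^s$ is nonnegative, and take $\gamma_k=\rho_k^s$. Then $F_n=\sum_iP^s(n,i)x^i-x$ has norm at most one. By Proposition 3.1, $s$ is an integer. □

## 4 Roots of Pitman–Yor Layers

Now let $0<\alpha<1$ and $\theta\ne0$. The discrepancy we will find is only a bounded factor, so we need exact asymptotics. Put $L=\log(1/\alpha)$ and $\beta=\theta/\alpha-\theta\ne0$. For $x\ge1$, define
$$\omega(x)=\frac{\Gamma(\theta/\alpha+x)\,\Gamma(\theta+1)}{\Gamma(\theta+x)\,\Gamma(\theta/\alpha+1)}.$$
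Then $\omega(1)=1$ and $\rho_k=\alpha^{k-1}\omega(k)$. For some constant $A>0$,
$$(\log\omega)'(x)=\beta/x+O(x^{-2}),\qquad\omega(x)=Ax^\beta(1+O(1/x)). \tag{3}$$

One layer reduces $n$ samples to about $n^\alpha$ clusters. We therefore set $n_T(v)=\lceil\exp(v\alpha^{-T})\rceil$, and let $X_T(v)$ have law $P^T(n_T(v),\cdot)$. We will use the increasing test functions
$$h_\lambda(n)=\prod_{i=1}^{n-1}\Big(1+\frac\lambda{\theta+i}\Big),$$
and the two products
$$U(\Lambda)=\prod_{j\ge0}\omega(1+\Lambda\alpha^j),\qquad V(v)=\prod_{j\ge0}\big(1-e^{-v\alpha^{-j}}\big).$$
The following estimate is proved in Appendix B.

**Proposition 4.1.** *Let $\kappa^{-4}\le v\le\kappa^{-2}$, $\Lambda=\kappa/v$ and $J=[\kappa-\kappa^{3/4},\kappa+\kappa^{3/4}]$. As $\kappa\to\infty$, uniformly in $v$, both*
$$\limsup_{T\to\infty}\mathbb E[h_\Lambda(X_T(v))]\quad\text{and}\quad\liminf_{T\to\infty}\mathbb E[h_\Lambda(X_T(v));\,X_T(v)\in J]$$
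*equal $(1+o(1))\,e^\kappa U(\Lambda)V(v)^\beta$. Moreover, $U(\Lambda)V(v)^\beta=e^{O(\log^2\kappa)}$.*

In this range $\Lambda\ge\kappa^3$, so
$$h_\Lambda(n)=(1+O(1/\kappa))\,\frac{\Lambda^{n-1}}{(\theta+1)_{n-1}}\qquad\text{for }n\le2\kappa. \tag{4}$$
Let $k$ and $k'$ be the smallest and largest integers in $J$.

We need two more lemmas. The first says that a layer of depth $s$ would leave at most $n^{\alpha^s+o(1)}$ clusters.

**Lemma 4.2.** *Suppose $R=P^s$ is nonnegative. If $v>0$ and $v'>\alpha^sv$, then $R\big(n_T(v),[n_T(v'),\infty)\big)\to0$ as $T\to\infty$.*

*Proof.* Call this probability $\pi_T$, and let $\pi=\limsup_T\pi_T$. Since $n_T(v)=n_{T+1}(\alpha v)$, multiplying both $v$ and $v'$ by $\alpha$ changes neither $\pi$ nor $v/v'$. Given a large $\kappa$, we may thus assume that both lie in $[\kappa^{-4},\kappa^{-2}]$. Put $\Lambda=\kappa/v$ and $\Lambda'=\kappa/v'$.

We have $\binom nk\le h_\Lambda(n)/h_\Lambda(k)$ for all $n$. Indeed, the two sides agree at $n=k$, and for $n\ge k$ their successive ratios satisfy
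$$1+\frac k{n+1-k}\le1+\frac\Lambda{\theta+n}.$$
By Lemma 2.4, it follows that
$$R\mathbf 1\{\cdot\ge k\}\le Rr_k=\rho_k^sr_k\le\rho_k^s\,h_\Lambda/h_\Lambda(k).$$
Using the monotonicity of $P$ and the identity $RP^T=P^TR$, we get
$$\pi_T\,\mathbb P[X_T(v')\ge k]\le RP^T\big(n_T(v),[k,\infty)\big)\le\rho_k^s\,\frac{\mathbb E[h_\Lambda(X_T(v))]}{h_\Lambda(k)}.$$
On the other hand,
$$\mathbb P[X_T(v')\ge k]\ge\frac{\mathbb E[h_{\Lambda'}(X_T(v'));\,X_T(v')\in J]}{h_{\Lambda'}(k')}.$$
Proposition 4.1 and (4) now give
$$\pi\le\rho_k^s\,\frac{h_{\Lambda'}(k')}{h_\Lambda(k)}\,e^{O(\log^2\kappa)}=(\alpha^sv/v')^\kappa e^{o(\kappa)}.$$
Letting $\kappa\to\infty$ shows that $\pi=0$. □

The second lemma isolates the periodic parts of $U$ and $V$. The expansion of $V$ goes back to de Bruijn (1948), and we include a short derivation.

**Lemma 4.3.** *There are continuous functions $\phi$ and $\chi$ of period one such that, as $x,y\to\infty$,*
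$$\log V(\alpha^x)=-\tfrac L2x(x+1)+\phi(x)+O(\alpha^x),$$
$$\log U(\alpha^{-y})=y\log A+\tfrac{\beta L}2y(y+1)+\chi(y)+O(\alpha^y).$$
*Every period of $\phi$ is an integer.*

*Proof.* Increasing $x$ by one adds
$$\log(1-e^{-\alpha^{x+1}})=-L(x+1)+O(\alpha^x)$$
to $\log V(\alpha^x)$. By (3), increasing $y$ by one adds $\log A+\beta L(y+1)+O(\alpha^y)$ to $\log U(\alpha^{-y})$. The errors are summable, which gives both expansions.

For $\operatorname{Re}z>0$, termwise integration gives
$$L\int_{-\infty}^\infty\log V(\alpha^x)\,e^{-Lzx}\,dx=\int_0^\infty\log V(v)\,v^{z-1}\,dv=-\frac{\Gamma(z)\zeta(1+z)}{1-\alpha^z}.$$
Set $z=\delta+2\pi\mathrm i/L$, multiply by $\delta$, and let $\delta\downarrow0$. On the left, the half-line $x<0$ contributes a bounded integral. So do the polynomial and the error term on $x>0$. Only $\phi$ survives, and
$$\int_0^1\phi(x)e^{-2\pi\mathrm ix}\,dx=-\frac1L\,\Gamma\Big(\frac{2\pi\mathrm i}L\Big)\,\zeta\Big(1+\frac{2\pi\mathrm i}L\Big).$$
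The gamma function has no zeros, and $\zeta$ has none on $\operatorname{Re}z=1$ (Titchmarsh, 1986, Chapter 3). So this coefficient is nonzero, and any period $s$ of $\phi$ satisfies $e^{2\pi\mathrm is}=1$. □

*Proof of Theorem 2.2 when $\alpha>0$.* Suppose $R=P^s$ is nonnegative. Fix real numbers $x_0,y_0$. For a large integer $N$, put
$$x=x_0+3N,\quad y=y_0+4N,\quad v=\alpha^x,\quad\Lambda=\alpha^{-y},\quad\kappa=\Lambda v.$$
Let $s'=s-\kappa^{-2}$, $v'=\alpha^{s'}v$ and $\Lambda'=\alpha^{-s'}\Lambda$. Both $v$ and $v'$ are of order $\kappa^{-3}$, so Proposition 4.1 applies to both.

The function $F=\min(h_{\Lambda'},h_{\Lambda'}(k'))$ is bounded and increasing. Since $R$ is nonnegative, $RF(n)\ge R(n,n)F(n)=\rho_n^sF(n)$. Writing $X=X_T(v)$, we obtain
$$\mathbb E[\rho_X^sh_{\Lambda'}(X);\,X\in J]\le P^TRF(n_T(v))=RP^TF(n_T(v)).$$
The function $P^TF$ is increasing and bounded uniformly in $T$. By Lemma 4.2, the right side is therefore at most $\mathbb E[h_{\Lambda'}(X_T(v'))]$ plus a term that vanishes as $T\to\infty$.

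For $n\in J$, equations (3) and (4) give
$$\rho_n^sh_{\Lambda'}(n)=(1+o(1))(A\kappa^\beta)^sh_\Lambda(n)$$
as $N\to\infty$. Letting $T\to\infty$ first and applying Proposition 4.1, we find
$$(A\kappa^\beta)^s\,U(\Lambda)V(v)^\beta\le(1+o(1))\,U(\Lambda')V(v')^\beta. \tag{5}$$
Since $\log\kappa=L(y-x)$, Lemma 4.3 gives
$$\log\frac{U(\Lambda')V(v')^\beta}{U(\Lambda)V(v)^\beta}=s'\log(A\kappa^\beta)+\chi(y+s')-\chi(y)+\beta\big(\phi(x+s')-\phi(x)\big)+o(1).$$
Substitute this into (5) and let $N\to\infty$. For all $x_0$ and $y_0$, we get
$$0\le\chi(y_0+s)-\chi(y_0)+\beta\big(\phi(x_0+s)-\phi(x_0)\big).$$
Integrating over $y_0\in[0,1]$ removes $\chi$. What remains is a nonnegative continuous periodic function of $x_0$ with mean zero, so it vanishes. As $\beta\ne0$, the number $s$ is a period of $\phi$, and hence an integer. □

## 5 Conclusion

We have shown that depth in beta, Dirichlet and gamma hierarchies comes only in whole units, and that the same holds for Pitman–Yor hierarchies unless the concentration is zero. Discrete trees therefore support standard likelihoods that no time-homogeneous Markov martingale on the same parameter space can reproduce.

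Two questions remain open. For positive discount we have excluded roots among species sampling layers, but not among arbitrary Markov kernels. It would also be useful to determine which other Gibbs-type priors are embeddable.

## References

G. Alsmeyer, Z. Kabluchko, and A. Marynych. A leader-election procedure using records. *Annals of Probability*, 45, 2017.

I. N. Baker. Zusammensetzungen ganzer Funktionen. *Mathematische Zeitschrift*, 69:121–163, 1958.

I. N. Baker. Fractional iteration near a fixpoint of multiplier 1. *Journal of the Australian Mathematical Society*, 4:143–148, 1964.

J. Bertoin and J.-F. Le Gall. Stochastic flows associated to coalescent processes. *Probability Theory and Related Fields*, 126:261–288, 2003.

E. Bolthausen and A.-S. Sznitman. On Ruelle's probability cascades and an abstract cavity method. *Communications in Mathematical Physics*, 197:247–276, 1998.

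N. G. de Bruijn. On Mahler's partition problem. *Indagationes Mathematicae*, 10:210–220, 1948.

S. Karlin. *Total Positivity*. Stanford University Press, 1968.

S. Karlin and J. McGregor. Embeddability of discrete time simple branching processes into continuous time branching processes. *Transactions of the AMS*, 132:115–136, 1968a.

S. Karlin and J. McGregor. Embedding iterates of analytic functions with two fixed points into continuous groups. *Transactions of the AMS*, 132:137–145, 1968b.

J. F. C. Kingman. The imbedding problem for finite Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie*, 1:14–24, 1962.

M. Möhle. Asymptotic results for coalescent processes without proper frequencies and applications to the two-parameter Poisson–Dirichlet coalescent. *Stochastic Processes and their Applications*, 120, 2010.

R. M. Neal. Density modeling and clustering using Dirichlet diffusion trees. *Bayesian Statistics 7*, 619–629, 2003.

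J. Pitman. Coalescents with multiple collisions. *Annals of Probability*, 27:1870–1902, 1999.

J. Pitman. *Combinatorial Stochastic Processes*. Springer, 2006.

J. Schweinsberg. Coalescents with simultaneous multiple collisions. *Electronic Journal of Probability*, 5, 2000.

J. Steinhardt and Z. Ghahramani. Pathological properties of deep Bayesian hierarchies. Workshop abstract, 2011.

J. Steinhardt and Z. Ghahramani. Flexible martingale priors for deep hierarchies. *AISTATS*, 2012.

Y. W. Teh. A hierarchical Bayesian language model based on Pitman–Yor processes. *ACL*, 2006.

Y. W. Teh, M. I. Jordan, M. J. Beal, and D. M. Blei. Hierarchical Dirichlet processes. *Journal of the American Statistical Association*, 101:1566–1581, 2006.

Y. W. Teh, H. Daumé III, and D. M. Roy. Bayesian agglomerative clustering with coalescents. *NIPS*, 2007.

R. Thibaux. *Nonparametric Bayesian Models for Machine Learning*. PhD thesis, University of California, Berkeley, 2008.

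R. Thibaux and M. I. Jordan. Hierarchical beta processes and the Indian buffet process. *AISTATS*, 2007.

E. C. Titchmarsh. *The Theory of the Riemann Zeta-Function*. Oxford University Press, 2nd edition, 1986.

F. Wood, C. Archambeau, J. Gasthaus, L. James, and Y. W. Teh. A stochastic memoizer for sequence data. *ICML*, 2009.

## A Eigenfunctions of the Beta Kernel

*Proof of Lemma 3.2.* The case $k=1$ is clear, so let $k\ge2$. With $u(y)=\log(y/(1-y))$, we can write
$$Kg(x)=\frac1{B(cx,c-cx)}\int_0^1e^{cx\,u(y)}g(y)\,y^{-1}(1-y)^{c-1}\,dy.$$
The kernel $e^{xu}$ is totally positive, and so it diminishes variation (Karlin, 1968, Chapter 5). That is, $Kg$ has no more sign changes in $(0,1)$ than $g$ does.

Choose a monic $f$ of degree $k$ with simple zeros at $0$, at $1$, and at $k-2$ points between them. Then $f=p_k+\sum_{2\le i<k}b_ip_i$ for some numbers $b_i$. Put
$$f_t=p_k+\sum_{2\le i<k}b_i(\rho_k/\rho_i)^tp_i.$$
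Since $K^tf_t=\rho_k^tf$, the polynomial $f_t$ has at least $k-2$ sign changes in $(0,1)$. It also vanishes at $0$ and $1$. So it is monic with all its zeros in $[0,1]$, which gives $\|f_t\|\le1$. Finally, $f_t\to p_k$ as $t\to\infty$. □

*Proof of Lemma 3.5.* Let $q(x)=x(1-x)=-p_2(x)$, and let
$$\widetilde K(x,\cdot)=\mathrm{Beta}(cx+1,c(1-x)+1).$$
Then $K(qf)=\rho_2\,q\,\widetilde Kf$. The density of $\widetilde K(x,\cdot)$ is at least $q(y)^c$, and so the same holds for $\widetilde K^l$.

We first show that $Rq$ is a multiple of $q$. By commutation, $K^lRq=\rho_2^lRq$. The endpoints are absorbing and $\rho_2<1$, so $Rq$ vanishes there. On $(0,1)$, the function $w=Rq/q$ is finite and nonnegative, and $\widetilde K^lw=w$. With $a=\inf w$, we have
$$w(x)-a\ge\int_0^1(w(y)-a)\,q(y)^c\,dy.$$
Taking the infimum over $x$ shows that $w=a$ almost everywhere. Then $w=\widetilde K^lw=a$ everywhere.

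For $k\ge2$ we have $|p_k|\le Cq$, and so $|Rp_k|\le Caq$. Thus $Rp_k$ vanishes at the endpoints, and $f=Rp_k/q$ is bounded on $(0,1)$. It satisfies $\widetilde K^lf=\sigma f$, where $\sigma=(\rho_k/\rho_2)^l\ne0$.

The map $x\mapsto\widetilde K(x,\cdot)$ is continuous in total variation on $[0,1]$. Hence $f$ extends to a continuous function. By the Arzelà–Ascoli theorem, $\widetilde K^l$ is also compact on $C[0,1]$. Its Riesz projection at $\sigma$ fixes $f$ and $p_k/q$, and annihilates every other $p_i/q$ with $i\ge2$. The functions $p_i/q$ span the polynomials, which are dense. So the projection has range spanned by $p_k/q$, and $f$ is a multiple of $p_k/q$. □

## B Cluster Counts After Many Pitman–Yor Layers

*Proof of Proposition 4.1.* We change measure to a chain whose concentration grows geometrically, and then show that this chain is nearly deterministic. Throughout, $T$ is large in terms of $\kappa$, and implied constants depend only on $\alpha$ and $\theta$.

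**Change of measure.** Define
$$g_\lambda(n)=\prod_{i=1}^{n-1}\frac{1+\lambda/(\theta+i)}{1+\lambda/(\theta/\alpha+i)}=\frac{\omega(n)\,\omega(1+\lambda)}{\omega(n+\lambda)}.$$
Formula (2) gives the exact identity
$$P_\theta(n,j)\,h_{\lambda/\alpha}(j)=h_\lambda(n)\,P_{\theta+\lambda}(n,j)\,g_{\lambda/\alpha}(j).$$
For $0\le t\le T$, put $\lambda_t=\Lambda\alpha^{T-t}$ and $v_t=v\alpha^{t-T}$, so that $\lambda_tv_t=\kappa$. Start at $N_0=n_T(v)=\lceil e^{v_0}\rceil$. Under $\mathbb P$, every step uses $P_\theta$. Under $\mathbb Q$, the step from $t$ to $t+1$ uses $P_{\theta+\lambda_t}$. On paths up to time $t$, the identity telescopes to
$$h_{\lambda_t}(N_t)\,d\mathbb P=h_{\lambda_0}(N_0)\,W_t\,d\mathbb Q,\qquad W_t=\prod_{u=1}^tg_{\lambda_u}(N_u). \tag{6}$$

We record two estimates. First, $\lambda_0\to0$ as $T\to\infty$. So for fixed $b>0$,
$$\log h_{b\lambda_0}(N_0)=b\lambda_0(\log N_0+O(1))\longrightarrow b\kappa. \tag{7}$$
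Second, $g_0=1$, and (3) gives $|\partial_\lambda\log g_\lambda(n)|\le C/(1+\lambda)$. Since $\Lambda\le\kappa^5$, on every path we have
$$|\log W_t|\le C\log^2\kappa. \tag{8}$$
The same derivative bound shows that multiplying every $\lambda_u$ by $1\pm\varepsilon$, for $\varepsilon\le1/2$, changes $\log W_t$ by $O(\varepsilon\log\kappa)$.

**Concentration.** Let $\varepsilon=\kappa^{-1/3}$. Define $\mathbb Q^\pm$ like $\mathbb Q$, with the same $N_0$ but with $(1\pm\varepsilon)\lambda_t$ in place of $\lambda_t$. Let $Z_t^\pm$ be the likelihood ratio of $\mathbb Q^\pm$ to $\mathbb Q$ up to time $t$. This is a nonnegative $\mathbb Q$-martingale with mean one. Put
$$H_t=\sum_{i=1}^{N_t-1}\frac{\lambda_t}{\theta+\lambda_t+i}=\lambda_t\log(1+N_t/\lambda_t)+O(1).$$
The second equality follows by comparison with an integral, since the summands decrease and lie in $(0,1)$. From (6), (7) and the bound on the change in $\log W_t$, we get
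$$\log Z_t^\pm=\pm\varepsilon(H_t-\kappa)+O(\varepsilon^2H_t+1).$$

Let $E$ be the event that both martingales stay below $\exp(\kappa^{1/3})$ up to time $T$. Doob's maximal inequality gives $\mathbb Q[E^c]\le2\exp(-\kappa^{1/3})$. On $E$ we have $H_t=\kappa(1+O(\varepsilon))$ for all $t\le T$, and hence
$$\log(1+N_t/\lambda_t)=v_t(1+O(\varepsilon)). \tag{9}$$
Since $v\le\kappa^{-2}$, the case $t=T$ gives $N_T=\kappa+O(\kappa^{2/3})$. So on $E$ we have $N_T\in J$, and $N_t\ge N_T\ge\kappa/2$ for all $t$.

**Evaluating the weight.** On $E$, equation (3) gives
$$\log\frac{\omega(N_t)}{\omega(N_t+\lambda_t)}=\beta\log\frac{N_t}{N_t+\lambda_t}+O\Big(\frac{\min(1,\lambda_t)}\kappa\Big).$$
The derivative of $\log(1-e^{-y})$ with respect to $\log y$ is $y/(e^y-1)\le e^{-y/2}$. So (9) gives
$$\log\frac{N_t}{N_t+\lambda_t}=\log(1-e^{-v_t})+O(\varepsilon e^{-v_t/4}).$$
Summed over $t$, these errors are $O(\varepsilon\log\kappa)=o(1)$. Therefore, on $E$,
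$$W_T=(1+o(1))\prod_{j=0}^{T-1}\omega(1+\Lambda\alpha^j)\big(1-e^{-v\alpha^{-j}}\big)^\beta.$$
As $T\to\infty$, the product tends to $U(\Lambda)V(v)^\beta$, which is $e^{O(\log^2\kappa)}$ by (8). Again by (8),
$$\mathbb E_{\mathbb Q}[W_T;E^c]\le2\exp(C\log^2\kappa-\kappa^{1/3}),$$
which is negligible in comparison. Both assertions now follow from (6) with $t=T$ and (7) with $b=1$. □

## C Roots of the Gamma Layer

**Proposition C.1.** *Let $K$ be the gamma kernel. If a martingale kernel $R$ on $[0,\infty)$ satisfies $R^m=K^l$ for positive integers $l,m$, then $l/m$ is an integer.*

We reduce this to a theorem of Baker. A formal series $z+O(z^2)$ has formal iterates of every complex order $s$, whose coefficients are the polynomials in $s$ that interpolate the integer iterates. Baker (1958) proved that the iterate of $e^z-1$ of order $s$ has positive radius of convergence only if $s$ is an integer.

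Let $G=K^l$ and $\mathcal V_k=\operatorname{span}(x,\dots,x^k)$. Since $Kx^k=(x)_k$, the polynomial $(G-I)x^k$ has leading term $l\binom k2x^{k-1}$ for $k\ge2$. So $G-I$ maps $\mathcal V_k$ onto $\mathcal V_{k-1}$, and it acts on $\mathcal V_k$ as a single nilpotent Jordan block.

**Lemma C.2.** *Let $d\ge1$ be an integer. If $u$ is measurable, $|u(x)|\le C(x+x^d)$ and $Gu=u$, then $u$ is a multiple of $x$.*

*Proof.* The function $u_1=K^{l-1}u$ satisfies a bound of the same form. We have $u(x)=x\,\mathbb E[u_1(S)/S]$, where $S\sim\mathrm{Gamma}(x+1,1)$. The variance of $\log S$ is bounded in $x$. Differentiating the density and applying the Cauchy–Schwarz inequality therefore gives $|u'(x)|\le C(1+x)^d$.

The law $K^t(x,\cdot)$ has Laplace transform $e^{-xf_t(\lambda)}$, where $f_t$ is the $t$th iterate of $\log(1+\lambda)$. These laws thus form a convolution semigroup in $x$. Write $\Delta_au(x)=u(x+a)-u(x)$, and fix $x\ge0$, $a>0$ and $j=2d+1$. For $t$ a multiple of $l$,
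$$\Delta_a^ju(x)=\mathbb E[\Delta_{Z_1}\cdots\Delta_{Z_j}u(Y)], \tag{10}$$
where $Y\sim K^t(x,\cdot)$ and $Z_i\sim K^t(a,\cdot)$ are independent. Their $p$th moments are $O(t^p)$, because $K-I$ is nilpotent on $\mathcal V_p$.

Let $\eta=t^{-d-1}$. By the bound on $u'$, the event that some $Z_i\le\eta$ contributes $O(1/t)$ to (10).

For the complementary event, note that $f_t(1)=O(1/t)$, since $\log(1+\lambda)\le\lambda-\lambda^2/6$ on $[0,1]$. By concavity of $f_{t-1}$,
$$\mathbb P[Z_i>\eta]\le Cf_t(1/\eta)\le C\log(1+1/\eta)\,f_{t-1}(1)=O\Big(\frac{\log t}t\Big).$$
By the Cauchy–Schwarz inequality, the event that all $Z_i>\eta$ contributes $O(t^d(\log t/t)^{j/2})$, which tends to zero.

Hence $\Delta_a^ju=0$ for all $a>0$, and the continuous function $u$ is a polynomial. It vanishes at $0$ and lies in the kernel of $G-I$, so it is a multiple of $x$. □

*Proof of Proposition C.1.* Jensen's inequality gives
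$$0\le Rx^k\le R^mx^k=Gx^k. \tag{11}$$
We show by induction that $R$ preserves $\mathcal V_k$. For $k=1$ this is the martingale property. For $k\ge2$, the function $(G-I)Rx^k=R(G-I)x^k$ lies in $\mathcal V_{k-1}$. It therefore equals $(G-I)f$ for some $f\in\mathcal V_k$. By (11) and Lemma C.2, $Rx^k-f$ is a multiple of $x$.

On $\mathcal V_k$, the operator $R$ commutes with the Jordan block $G-I$, so it is a polynomial in $G-I$. The constant term is one, because $Rx=x$. Thus $R$ is unipotent, and $R^m=K^l$ forces $R=K^s:=\exp(s\log K)$ on $\mathcal V_k$, where $s=l/m$.

Let $\Phi_s$ be the formal iterate of $-\log(1-z)$ of order $s$. The identity
$$1+\sum_{k\ge1}(K^sx^k)\frac{z^k}{k!}=\exp(x\Phi_s(z))$$
holds for all positive integers $s$. Its coefficients are polynomials in $s$, so it holds for every $s$. By (11), the series at $x=1$ is dominated term by term by $\exp(\Phi_l(z))$, which converges near zero. Hence $\Phi_s$ converges near zero. But $-\Phi_s(-z)$ is the formal iterate of $e^z-1$ of order $-s$, so Baker's theorem shows that $s$ is an integer. □
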